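\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ninv}{\mathord{\sim}}
\newcommand{\Gs}{\mathrm{G}_{\sim}}
\newcommand{\Gd}{\mathrm{G}^{\leq}_{\sim}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Ch}{\mathrm{Ch}}

\begin{document}

\title{Intermediate logics of degree-preserving fuzzy logics: finite axiomatizability and a gap theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the lattice of finitary logics between $\Gd$, the degree-preserving G\"odel logic with an involution, and classical logic. It is countable, and its members are all finitely axiomatizable and coNP-complete. A finite basis theorem is also proved for the degree-preserving companions of Nilpotent Minimum logic NM and of the $n$-contractive extensions of Basic Logic BL. It fails for Weak Nilpotent Minimum logic. Allowing infinitary rules, we prove a gap theorem: an axiomatic extension of BL or NM, with or without an added involution, has finitely many extensions if it is finite-valued and $2^{2^{\aleph_0}}$ otherwise, and the same holds for its degree-preserving companion. In particular, G\"odel--Dummett logic has $2^{2^{\aleph_0}}$ extensions. Finally, for every axiomatic extension $L$ of BL we find the cardinality, when infinite, of the set of finitary extensions of $L^{\leq}_\sim$. This set is countable exactly when the number of non-idempotent elements of $L$-chains is bounded.
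\end{abstract}

\section{Introduction}

The algebras of a fuzzy logic $L$ support two notions of consequence. The usual one preserves full truth. The other, the degree-preserving companion $L^{\leq}$ of \cite{Bou}, preserves lower bounds of truth values, and in the presence of an involutive negation it is usually paraconsistent \cite{Ertola}. Every way of strengthening $L^{\leq}$ by classically valid rules gives a logic between $L^{\leq}$ and classical propositional logic CPL. One would like to know how many such logics there are, and whether they can be axiomatized and decided.

Coniglio, Esteva, Gispert and Godo \cite{CEGG} raised this problem for $\Gs$, the expansion of G\"odel logic G with an involution \cite{EGHN}. They described matrix semantics for the intermediate logics in the finite-valued case. For the infinite-valued logic $\Gd$ they compared the logics given by order filters of $[0,1]$, and left the general analysis open. They also proposed to study Nilpotent Minimum logic NM and other locally finite fuzzy logics. Later work has dealt with filters on the standard $\Gs$-algebra \cite{FK} and on NM-chains \cite{GEGC}. General intermediate logics, however, require matrices that are not linearly ordered.

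In this paper we treat all intermediate logics. Write $\cont=2^{\aleph_0}$. Between $\Gd$ and CPL there are exactly
\begin{itemize}
\item $\aleph_0$ finitary logics, which we describe explicitly and show to be finitely axiomatizable and coNP-complete (Theorem~\ref{lattice} and Corollary~\ref{conp});
\item $\aleph_1$ logics defined by classes of linearly ordered matrices (Theorem~\ref{aleph});
\item $2^{\cont}$ logics altogether (Theorem~\ref{many}).
\end{itemize}
The last count does not depend on the involution. It holds already for G\"odel--Dummett logic G, whose finitary extensions form a countable chain (see \cite{DW}).

These results belong to a classification that covers every consistent axiomatic extension $L$ of H\'ajek's Basic Logic BL. Call $L$ \emph{almost idempotent} if there is a finite bound on the number of non-idempotent elements of its chains. Theorems~\ref{gap} and~\ref{tri} give the following numbers of extensions of $L^{\leq}_\sim$.
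\begin{center}
\begin{tabular}{l|c|c}
$L$ & finitary & all\\ \hline
finite-valued & finite & finite\\
almost idempotent, not finite-valued & $\aleph_0$ & $2^{\cont}$\\
not almost idempotent & $\cont$ & $2^{\cont}$
\end{tabular}
\end{center}
The gap in the last column also holds without the involution, for the truth-preserving logics, and for the axiomatic extensions of NM. As for other locally finite logics, all finitary extensions of $L^{\leq}$ are finitely based over $L^{\leq}$ when $L$ is NM or an $n$-contractive extension of BL (Theorem~\ref{basis}). This fails for Weak Nilpotent Minimum logic WNM (Proposition~\ref{wnm}).

The number of all extensions of a logic is its \emph{degree of maximality} in the sense of W\'ojcicki \cite{Woj}. Dziobiak \cite{Dz} showed that it is $2^{\cont}$ for intuitionistic logic, and our theorem on G strengthens this. On the finitary side, truth-preserving extensions have been studied for finite-valued {\L}ukasiewicz logics \cite{GT}, for NM \cite{Gis} and, algebraically, for discriminator varieties \cite{BCV}. The use of well-quasi-orders to obtain finite bases goes back to Fine's work on S4.3 \cite{Fine}; see \cite{DWoj} for consequence relations over S4.3. Better-quasi-orders were used to count first-order G\"odel logics in \cite{BGP}.

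After the preliminaries, Section~\ref{s-fin} deals with finite-valued logics and Section~\ref{s-basis} with finite bases. Section~\ref{s-lattice} describes the finitary extensions of $\Gd$. Section~\ref{s-inf} contains the construction of infinitary extensions, and Section~\ref{s-class} completes the classification. We end with the logics defined by chains and some open questions.

\section{Preliminaries}

\subsection{Logics and matrices}

Formulas are built from a countably infinite set of variables. A \emph{logic} is a structural Tarskian consequence relation, identified with its set of rules $\Gamma\vdash\varphi$. A rule is \emph{finite} if $\Gamma$ is finite. An \emph{extension} of a logic is a logic in the same language that contains it. In a finite language there are at most $2^{\cont}$ logics, and at most $\cont$ finitary ones.

We refer to \cite{EG,HB} for the logic MTL and its extensions. We write $*$ for strong conjunction, $x^n$ for its powers, and $\neg x$ for $x\to0$. If $L$ is an axiomatic extension of MTL, the chains of $L_\Delta$ are the $L$-chains expanded with the operation $\Delta$, where $\Delta1=1$ and $\Delta x=0$ for $x<1$. The chains of $L_\sim$ carry in addition an arbitrary order-reversing involution $\ninv$ \cite{FM}. In $\Gs$ the operation $\Delta$ is definable as $\neg\ninv$.

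By a \emph{fuzzy logic} we mean a consistent axiomatic extension $L$ of MTL, $\mathrm{MTL}_\Delta$ or $\mathrm{MTL}_\sim$. The $L$-algebras form an arithmetical variety, and each is a subdirect product of chains. The congruences of a chain are linearly ordered, and nontrivial chains with $\Delta$ are simple. We call $L$ \emph{finite-valued} if there is a finite bound on the size of its chains, and \emph{locally finite} if its variety is. Local finiteness holds as soon as, for each $k$, there is a finite bound on the size of the $k$-generated chains.

An \emph{$L$-matrix} is a pair $\langle\A,F\rangle$, where $\A$ is an $L$-algebra and $F$ is a lattice filter. The logic of all $L$-matrices is the finitary logic $L^{\leq}$. Those with $F=\{1\}$ define $L$, so $L$ extends $L^{\leq}$. A \emph{model} of a logic is a matrix validating all its rules. Submatrices of models are models.

\begin{lemma}\label{models}
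Let $E$ be an extension of $L^{\leq}$. Every rule outside $E$ fails in an $L$-matrix that is a model of $E$. If the rule has $k$ variables, the algebra can be taken to be $k$-generated.
\end{lemma}
\begin{proof}
Suppose $\Gamma\nvdash_E\varphi$. The classes of the $E$-consequences of $\Gamma$ form a lattice filter of the free $L$-algebra, and this filter omits the class of $\varphi$. By structurality the resulting matrix is a model of $E$. For the last claim, pass to the submatrix generated by the variables of the rule.
\end{proof}

Thus, if $L$ is locally finite, a finitary extension of $L^{\leq}$ is determined by its finite models. Since $\{0,1\}$ is always a subalgebra, every consistent extension is contained in CPL. Hence the extensions of $L^{\leq}$ are the intermediate logics together with the trivial logic.

A family of rules $(\rho_i)$ is \emph{independent over} a logic if that logic has models $M_j$ such that $\rho_i$ fails in $M_j$ exactly when $i=j$. Different subfamilies then axiomatize different extensions.

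The \emph{diagram} of a countable algebra $\A$ consists of the formulas
$$p_{o(x_1,\dots,x_k)}\leftrightarrow o(p_{x_1},\dots,p_{x_k}),$$
where $o$ is a basic operation or constant and $x_1,\dots,x_k\in A$. An evaluation $e$ gives them all the value $1$ iff $x\mapsto e(p_x)$ is a homomorphism. For finite $\A$, their lattice conjunction is denoted by $\delta_\A$.

\subsection{Finite algebras and forests}

For a finite $L$-algebra $\A$, let $\Sp(\A)$ be the set of congruences $y$ such that $\A/y$ is a nontrivial chain, ordered by reverse inclusion. This is a forest, which grows upwards from its roots, the maximal congruences. A node $y$ that is not a root has a parent $y^-$, and $\A/y\to\A/y^-$ is the quotient by the least nontrivial congruence. Roots have depth $0$. A family in $\prod_y\A/y$ is \emph{compatible} if it respects these quotient maps.

\begin{lemma}\label{forest}
The map $x\mapsto(x/y)_{y\in\Sp(\A)}$ is an isomorphism of $\A$ onto the algebra of compatible families.
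\end{lemma}
\begin{proof}
It is injective by the subdirect representation. Let $(x_y/y)_y$ be compatible. For any nodes $y,z$, the join of the congruences $y$ and $z$ is either total or a node below both. In either case it contains $(x_y,x_z)$. By the Chinese remainder theorem for arithmetical algebras \cite{KP}, some $x$ satisfies $x/y=x_y/y$ for all $y$.
\end{proof}

Call $\A$ \emph{local} if $\Sp(\A)$ is a tree. By Lemma~\ref{forest} and congruence distributivity, a finite algebra is a direct product of local algebras, its \emph{factors}, one for each tree. In the presence of $\Delta$ the factors are chains. Lattice filters of finite algebras are principal, so we also write a finite matrix as a pointed algebra $(\A,a)$, where $a$ is the least designated element.

\subsection{BL-chains and NM-chains}\label{s-chains}

Every BL-chain is an ordinal sum of totally ordered Wajsberg hoops, its \emph{components}, the first of which is an MV-chain \cite{AM}. A logic is \emph{$n$-contractive} if its algebras satisfy $x^n=x^{n+1}$. In that case all components are MV-chains with at most $n+1$ elements. An almost idempotent logic is $n$-contractive for some $n$, since $x^{k+1}<x^k$ makes $x,\dots,x^k$ distinct and non-idempotent. The nontrivial quotients of a finite BL-chain are obtained by collapsing some final components to $1$. Each is thus identified with a subalgebra.

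A WNM-chain is given by a bounded chain with an order-reversing map $\neg$ such that $\neg1=0$ and $x\leq\neg\neg x$. Here $x*y=0$ if $x\leq\neg y$, and $x*y=\min(x,y)$ otherwise. For $x>y$ we have $x\to y=\max(\neg x,y)$. NM-chains are those in which $\neg$ is involutive \cite{EG}.

In a finite NM-algebra, the chain at a node of depth $k$ consists of elements $e_1<\dots<e_k<1$ greater than their negations, these negations, and possibly a fixpoint of $\neg$. The map to the parent sends $e_k$ to $1$ and $\neg e_k$ to $0$, and fixes everything else. Again each nontrivial quotient of a finite chain is identified with a subalgebra.

\subsection{Better-quasi-orders}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has terms $q_i\leq q_j$ with $i<j$. Every infinite sequence then has an infinite non-decreasing subsequence. Of \emph{better-quasi-orders} (bqo) we need only the following facts \cite{NW,Laver}.
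\begin{itemize}
\item Finite quasi-orders and well-orders are bqo.
\item The property is preserved by finite unions, finite products, restriction, enlargement of the relation, and passage to finite words under the subword order.
\item A bqo is a wqo, and its down-sets are wqo by inclusion.
\end{itemize}

\section{Extensions of finite-valued fuzzy logics}\label{s-fin}

\begin{theorem}\label{finite}
If $L$ is a finite-valued fuzzy logic, then $L^{\leq}$ has finitely many extensions, and all of them are finitary.
\end{theorem}
\begin{proof}
We first find a number $N$ such that, for every finite $L$-algebra $\A$ and all $a,b\in A$, some endomorphism of $\A$ fixes $a$ and $b$ and has at most $N$ values.

Let $\B$ be a smallest image of an endomorphism fixing $a$ and $b$. Every endomorphism of $\B$ fixing $a$ and $b$ is then surjective. Label each $y\in\Sp(\B)$ with the isomorphism type of $(\B/y,a/y,b/y)$. Suppose that two distinct siblings $y,y'$ carry isomorphic labelled subtrees, where roots count as siblings. In a compatible family, replace the coordinates on the subtree at $y'$ by copies of those on the subtree at $y$. Finite chains have no nontrivial automorphisms, so the copying maps commute with the maps to the parents. By Lemma~\ref{forest} we obtain an endomorphism fixing $a$ and $b$. The congruences $y$ and $y'$ agree on its image, which contradicts surjectivity.

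So $\Sp(\B)$ has no such siblings. Its height is bounded and the set of labels is finite. By induction on the height there are only finitely many forests of this kind, and $N$ exists.

Now let $E$ extend $L^{\leq}$, and let $e$ refute $\Gamma\vdash\varphi$ in a model $\langle\A,F\rangle$ of $E$ as in Lemma~\ref{models}. For large $k$, the finite subalgebra $\A_k$ generated by $e(p_0),\dots,e(p_k)$ contains $e(\varphi)$. Apply the first part to $\A_k$, the least element of $F\cap A_k$, and $e(\varphi)$. We get a submatrix $M_k$ of size at most $N$, and an evaluation in it that designates all members of $\Gamma$ in the variables $p_0,\dots,p_k$ but does not designate $\varphi$. Infinitely many $M_k$ are isomorphic to a single matrix $M$. By compactness of the space of evaluations in $M$, the rule $\Gamma\vdash\varphi$ fails in $M$.

Hence $E$ is the logic of a set of matrices of size at most $N$. Up to isomorphism there are finitely many such sets, and each defines a finitary logic.
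\end{proof}

\section{Finite bases for finitary extensions}\label{s-basis}

\begin{theorem}\label{basis}
Let $L$ be a consistent axiomatic extension of one of the following logics:
\begin{enumerate}
\item[(a)] $K_\sim$, where $K$ is an almost idempotent axiomatic extension of BL, for instance $\Gs$;
\item[(b)] $K$ or $K_\Delta$, where $K$ is an $n$-contractive axiomatic extension of BL;
\item[(c)] $\mathrm{NM}$ or $\mathrm{NM}_\Delta$.
\end{enumerate}
Then there is no infinite strictly ascending sequence of finitary extensions of $L^{\leq}$. Hence each of them is obtained by adding finitely many finite rules to $L^{\leq}$, and there are at most countably many.
\end{theorem}

\subsection{A sufficient condition}

For finite pointed algebras, write $(\A,a)\sqsubseteq(\B,a')$ if there is a homomorphism $h:\A\to\B$ with $a'\leq h(a)$.

\begin{lemma}\label{criterion}
The conclusion of Theorem~\ref{basis} holds for every locally finite fuzzy logic with the following properties.
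\begin{enumerate}
\item[(W1)] Its finite local pointed algebras are bqo under $\sqsubseteq$.
\item[(W2)] For every infinite sequence of finite local algebras $\A_i$ with elements $a_i\nleq b_i$, there are $i<j$ and a homomorphism $h:\A_i\to\A_j$ with $a_j\leq h(a_i)$ and $a_j\nleq h(b_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $E_0\subsetneq E_1\subsetneq\cdots$ are finitary extensions. Choose a finite model $(\A_i,a_i)$ of $E_i$ and an evaluation in it refuting a rule of $E_{i+1}$. Let $b_i$ be the value of the conclusion, and fix a factor of $\A_i$ in which $a_i\leq b_i$ fails.

Let $D_i$ be the down-set of finite local pointed algebras that are not $\sqsubseteq$-above any factor of $(\A_i,a_i)$. By (W1), the $D_i$ are non-decreasing along an infinite set of indices. For $i<j$ in this set, every factor of $(\A_j,a_j)$ is above some factor of $(\A_i,a_i)$. Choose such $i<j$ by applying (W2) to the fixed factors.

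Map $\A_i$ into the fixed factor of $\A_j$ using (W2), and into the other factors using $\sqsubseteq$. This gives $h:\A_i\to\A_j$ with $a_j\leq h(a_i)$ and $a_j\nleq h(b_i)$. Composing the evaluation with $h$, we refute a rule of $E_{i+1}\subseteq E_j$ in a model of $E_j$, a contradiction.
\end{proof}

\begin{lemma}\label{chains}
The logics of Theorem~\ref{basis} are locally finite, and their finite pointed chains are bqo under embeddings preserving the point.
\end{lemma}
\begin{proof}
(a) Call a component \emph{large} if it has more than two elements. The union of the large components of a chain has bounded size. Any subset that contains $0$, $1$ and this union and is closed under $\ninv$ is a subalgebra. This gives local finiteness.

For a finite pointed chain $(\C,c)$, let its \emph{core} be the least such subset containing $c$ and, if there is one, the fixpoint of $\ninv$. There are finitely many pointed cores up to isomorphism. Record also the number of elements of $\C$ between each two consecutive elements of the core. If two chains have isomorphic pointed cores and these numbers are coordinatewise comparable, the isomorphism extends to an order embedding commuting with $\ninv$. Note here that an interval mapped onto itself by $\ninv$ has an even number of elements in both chains. Outside the large components the operations are the G\"odel ones, so this map is an embedding of algebras. The claim follows because each $\mathbb N^r$ is bqo.

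(b) A $k$-generated chain has at most $k+1$ components, each of bounded size. Code a finite pointed chain by the word of its components, marking the position of the point unless it is $1$. The alphabet is finite. Suppose that two words have the same first letter and are both marked or both unmarked. Then a subword embedding of their remaining parts gives an embedding of pointed chains.

(c) For NM-chains, as for $\Gs$-chains, subalgebras and embeddings are determined by the order, the bounds and the involution. So this case follows from (a) with $K=\mathrm G$.
\end{proof}

\begin{lemma}\label{section}
Let $\A$ be a finite local BL-algebra or NM-algebra with root $r$, and let $\theta\in\Sp(\A)$. There is a homomorphism $s:\A/\theta\to\A$ such that $s(c)/\theta=c$ for all $c$, and $s(x/\theta)\geq x$ for all $x\in A$, provided in the NM case that $x/r\neq0$.
\end{lemma}
\begin{proof}
For a node $y$, let $z$ be the greatest common lower bound of $y$ and $\theta$ in the tree. Let $s(c)/y$ be the image of $c$ in $\A/z$, regarded as a subalgebra of $\A/y$ as in Section~\ref{s-chains}. This family is compatible, so $s$ is a homomorphism. Under the same identification $x/z$ is $x/y$ or $1$, except that in the NM case it may be $0$. That possibility is excluded if $x/r\neq0$.
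\end{proof}

\begin{proof}[Proof of Theorem~\ref{basis}, except for NM]
In the presence of $\Delta$, finite local algebras are chains, and Lemma~\ref{chains} gives (W1) and (W2).

Consider case (b) without $\Delta$. If $(\A,a)$ and $(\B,a')$ have isomorphic pointed root chains, map $\A$ onto its root chain and then into $\B$ by Lemma~\ref{section}. This shows $(\A,a)\sqsubseteq(\B,a')$. There are finitely many pointed root chains, so (W1) holds.

For (W2), choose $\theta_i$ with $b_i/\theta_i<a_i/\theta_i$. Lemma~\ref{chains} gives $i<j$ and an embedding $\iota:\A_i/\theta_i\to\A_j/\theta_j$ sending $a_i/\theta_i$ to $a_j/\theta_j$. Put $h(x)=s(\iota(x/\theta_i))$, with $s$ from Lemma~\ref{section}. Then $h(a_i)\geq a_j$ and $h(b_i)/\theta_j<a_j/\theta_j$.
\end{proof}

\subsection{Nilpotent Minimum logic}

Lemma~\ref{section} does not apply to an NM-matrix whose least designated element vanishes at the root. For these matrices we use an order on words with a gap condition, of the kind studied in \cite{SS}.

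For words $u,v$ over $\mathbb N$, write $u\trianglelefteq v$ if there is a non-decreasing surjection $f$ from the positions of $v$ onto those of $u$ such that $u_{f(j)}\leq v_j$ for all $j$. A \emph{descent} is a word $m_0\dots m_k$ with $k\geq1$ and $m_k=0$, such that $m_i>0$ and $m_{i+1}\geq m_i-1$ for $i<k$.

\begin{lemma}\label{words}
Descents are wqo under $\trianglelefteq$.
\end{lemma}
\begin{proof}
Write $u\trianglelefteq'v$ if $u$ is empty or $u\trianglelefteq v'$ for some contiguous segment $v'$ of $v$. We claim that this quasi-order is a wqo on all words. Otherwise take a sequence $(w^i)$ with no increasing pair, each term being as short as possible given the previous ones. Write $w^i=l^im_ir^i$, where $m_i$ is a least letter. A segment of a word is $\trianglelefteq'$-below it, so by the usual minimality argument the words $l^i,r^i$ form a wqo. Hence there are $i<j$ with $l^i\trianglelefteq'l^j$, $m_i\leq m_j$ and $r^i\trianglelefteq'r^j$. Send the displayed letter $m_j$, and all letters between it and the segments used, to $m_i$. This gives $w^i\trianglelefteq'w^j$, a contradiction.

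Now take an infinite sequence of descents, with first term $u=u_0\dots u_k$. If a later term $v$ has $v_0\geq k+\max u$, then $j\mapsto\min(j,k)$ shows $u\trianglelefteq v$. Otherwise we may assume that all terms begin with the same letter $m$. Cutting at the first occurrences of $m,m-1,\dots,0$, write each term as
$$m\;w_m\;(m-1)\;w_{m-1}\cdots1\;w_1\;0,$$
where all letters of $w_r$ are at least $r$. By the claim, some term $u$ and some later term $v$ have pieces $w_r\trianglelefteq'w'_r$ for all $r$. Send the unused letters of $w'_r$ to the displayed letter $r$ or $r-1$ of $u$, according as they precede or follow the segment used; if $w_r$ is empty, send them all to $r$. Thus $u\trianglelefteq v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{basis} for NM]
Root chains have two or three elements. To verify (W1) and (W2) we may therefore fix the pointed root chain. If its point is not $0$, the proof of case (b) applies unchanged. Assume that it is $0$.

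Let $(\A,a)$ and $(\B,a')$ be local with this pointed root chain. Call $f:\Sp(\B)\to\Sp(\A)$ \emph{admissible} if it preserves the root and, for each other node $y$, the node $f(y)$ is $f(y^-)$ or a child of it. Define an embedding $\iota_y:\A/f(y)\to\B/y$ by sending $e_r$ to $e_{r'}$, where $r'$ is the depth of the first node on the branch to $y$ whose image has depth $r$. These embeddings commute with the quotient maps. So $h(x)/y=\iota_y(x/f(y))$ defines a homomorphism $h:\A\to\B$.

For $y\in\Sp(\A)$, let $\mu(y)\in\mathbb N\cup\{\infty\}$ be the least distance from $y$ to a node $z\geq y$ with $a/z\neq0$. Define $\mu'$ for $(\B,a')$ likewise. We make two observations.

(i) \emph{If $\mu(f(y))\leq\mu'(y)$ for all $y$, then $a'\leq h(a)$.} Suppose $a'/y\neq0$, and let $z$ be the first node on the branch to $y$ with $a'/z\neq0$. Then $a'/z$ is the least nonzero element of $\B/z$. Since $\mu(f(z))=0$, we have $h(a)/z\geq a'/z$. The element $a'/z$ has only one preimage in $\B/y$, so $h(a)/y\geq a'/y$.

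(ii) \emph{An admissible map defined on a path from the root, with $\mu(f(y))$ finite and at most $\mu'(y)$, extends to the whole tree with the same properties.} Proceed upwards. If $\mu(f(y^-))=0$, put $f(y)=f(y^-)$. Otherwise let $f(y)$ be a child of $f(y^-)$ at which $\mu$ is smaller by one. The inequality is preserved because $\mu'(y)\geq\mu'(y^-)-1$.

It follows that $(\A,a)\sqsubseteq(\B,a')$ whenever $\mu\leq\mu'$ at the roots. If both values are infinite, then $a'=0$ and the constant map $f$ suffices. This proves (W1).

For (W2), let $\theta_i$ be a minimal node with $b_i/\theta_i<a_i/\theta_i$. By the uniqueness of preimages used in (i), it is the first node on its branch at which $a_i$ is nonzero, and $b_i/\theta_i=0$. The values of $\mu$ from the root to $\theta_i$ form a descent. Lemma~\ref{words} gives $i<j$ and a map as in (ii) from the path to $\theta_j$ onto the path to $\theta_i$. By (ii) and (i) we obtain $h$ with $a_j\leq h(a_i)$. Moreover $h(b_i)/\theta_j=0<a_j/\theta_j$.
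\end{proof}

\subsection{Example: Weak Nilpotent Minimum logic}

The logic WNM is locally finite, since a chain generated by a set $X$ consists of $0$, $1$ and the elements $x,\neg x,\neg\neg x$ for $x\in X$. Nevertheless the conclusion of Theorem~\ref{basis} fails for it.

\begin{proposition}\label{wnm}
$\mathrm{WNM}^{\leq}$ has $\cont$ finitary extensions.
\end{proposition}
\begin{proof}
For $d\geq1$ and $c\in\{0,1,2\}$, let $W(d,c)$ be the WNM-chain
$$0<z_{3+c}<\dots<z_1<e_1<\dots<e_d<1,\qquad\neg z_j=e_d,\quad\neg e_i=z_1,$$
pointed at $z_{3-c}$. Embeddings preserve the set of nonzero elements with square $0$. Counting these elements, and the designated ones among them, shows that an embedding $W(d,c)\to W(d',c')$ preserving designated elements forces $c=c'$. The quotient of $W(d,c)$ by $\{e_d,1\}$ is the G\"odel chain with $d+1$ elements.

Let $T_d$ be the tree of sequences $c_0\dots c_j$ over $\{0,1,2\}$, with $j\leq d$, $c_0=0$ and consecutive terms distinct. The \emph{colour} of a node is its last term. Place $W(d,c)$ at each leaf of colour $c$, and the $(j+2)$-element G\"odel chain at each node of depth $j<d$. Let $\A_d$ be the algebra of compatible families, and let $a_d$ be given by the points of the leaves. Thus $a_d$ vanishes at all other nodes. The projections to the nodes are surjective and have distinct kernels, so congruence distributivity gives $\Sp(\A_d)=T_d$.

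We claim that a homomorphism $h:\A_d\to\A_{d'}$ with $a_{d'}\leq h(a_d)$ exists only if $d=d'$. Put $f(y)=h^{-1}(y)\in T_d$ for $y\in T_{d'}$. This map preserves the root, and it sends each leaf to a leaf of the same colour. Each map to a parent sends exactly two elements to $1$, so $f(y^-)$ is $f(y)$ or its parent. By induction on the distance to the leaves, $f$ preserves both this distance and the colour. Indeed, the two children of $y$ have distinct colours, so their images are distinct nodes at the same level. Hence $f(y)$ is their common parent, and it has the third colour. At the root we obtain $d=d'$.

The rule $\delta_{\A_d}^2*p_{a_d}\vdash\bot$ fails in $(\A_d,a_d)$. Suppose that an evaluation in $(\A_{d'},a_{d'})$ designates its premise. At each leaf, the value of $\delta_{\A_d}$ is then at least $e_1$. Projecting to the root gives a homomorphism from $\A_d$ to the two-element chain, which sends $a_d$ to $0$ because $a_d^2=0$. So the value of $p_{a_d}$ at each leaf is at most $z_1$. As $e_i*z_1=0$, the value of $\delta_{\A_d}$ must be $1$. The claim now gives $d=d'$. These rules are therefore independent.
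\end{proof}

\section{Finitary logics between $\Gd$ and CPL}\label{s-lattice}

For $1\leq t<n$, let $M(n,t)$ be the matrix on the $n$-element $\Gs$-chain whose top $t$ elements are designated. Let $\mathcal C$ be the set of these matrices. Write $M\leq M'$ if $M$ is isomorphic to a submatrix of $M'$. Since the chains are simple, $M\sqsubseteq M'$ means that some embedding of algebras sends designated elements to designated elements.

\begin{lemma}\label{arith}
Let $M=M(n,t)$ and $M'=M(n',t')$, and put $s=2t-n$ and $s'=2t'-n'$. If $n$ is odd and $n'$ is even, neither $M\leq M'$ nor $M\sqsubseteq M'$ holds. Otherwise:
\begin{enumerate}
\item $M\leq M'$ iff $\min(t,n-t)\leq\min(t',n'-t')$ and either $0\leq s\leq s'$ or $s'\leq s\leq0$;
\item $M\sqsubseteq M'$ iff $n\leq n'$, $t\leq t'$ and $\max(s,0)\leq\max(s',0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Embeddings preserve the fixpoint of $\ninv$. The middle $|s|$ elements of $M$ are those $x$ for which $x$ and $\ninv x$ are both designated (if $s>0$) or both undesignated (if $s<0$). The top $\min(t,n-t)$ elements are the designated ones with undesignated negation. Counting shows that the conditions are necessary.

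For sufficiency in 1, embed each of these intervals into its counterpart, respecting $\ninv$ and $1$. For 2, send the elements $x$ with $\ninv x<x<1$ to the lowest elements of this kind if $s'\geq0$, and to the highest ones if $s'<0$.
\end{proof}

A rule fails in a product of matrices iff its premises can be simultaneously designated in every factor and it fails in some factor. So repeated factors, and factors in which everything is designated, can be deleted. As in \cite{CEGG}, every finite $\Gs$-matrix therefore has the same logic as the product $\prod S$ of a finite, possibly empty, set $S\subseteq\mathcal C$.

\begin{definition}
For finite $S,T\subseteq\mathcal C$ and $M\in S$, write $(S,M)\lhd T$ if
\begin{itemize}
\item for every $N\in T$ there is $M'\in S$ with $M'\sqsubseteq N$, and
\item $M\leq N$ for some $N\in T$.
\end{itemize}
A family $\mathcal K$ of finite subsets of $\mathcal C$ is \emph{closed} if it contains every finite $S$ such that, for each $M\in S$, some $T\in\mathcal K$ satisfies $(S,M)\lhd T$.
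\end{definition}

By Lemma~\ref{arith}, this is a purely numerical notion. We attach to $(S,M)$ a rule in the style of Jankov's characteristic formulas. Write $\prod S=(\A,a)$. Let $b\in A$ have the greatest undesignated value in the coordinate $M$, and the value $1$ elsewhere. The \emph{characteristic rule} $\chi(S,M)$ is
$$\Delta\delta_\A,\ p_a\vdash p_b.$$

\begin{theorem}\label{lattice}
The map $E\mapsto\mathcal K(E)=\{S:\prod S\text{ is a model of }E\}$ is a dual isomorphism from the lattice of finitary extensions of $\Gd$ onto the lattice of closed families. This lattice is countably infinite, and each $E$ is axiomatized over $\Gd$ by finitely many characteristic rules.
\end{theorem}
\begin{proof}
Let $\prod S=(\A,a)$. A homomorphism from $\A$ to a nontrivial chain is a projection followed by an embedding. Hence the premises of $\chi(S,M)$ can be designated in $N\in\mathcal C$ iff $M'\sqsubseteq N$ for some $M'\in S$. The conclusion can at the same time be undesignated iff $M\leq N$, for then the projection must be onto $M$. So $\chi(S,M)$ fails in $\prod T$ iff $(S,M)\lhd T$.

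For any family $\mathcal K$, let $E_{\mathcal K}$ be the finitary logic whose finite rules are those valid in $\prod T$ for all $T\in\mathcal K$. We claim that
$$S\in\mathcal K(E_{\mathcal K})\quad\text{iff}\quad\text{for each }M\in S\text{ there is }T\in\mathcal K\text{ with }(S,M)\lhd T.$$
From left to right, $\chi(S,M)$ fails in $\prod S$, and so it fails in some $\prod T$ with $T\in\mathcal K$. Conversely, suppose that a finite rule fails in $\prod S$, and let $M\in S$ be a factor in which it fails. By the criterion for products, it fails in $\prod T$ whenever $(S,M)\lhd T$. So it is not in $E_{\mathcal K}$.

By the claim, $\mathcal K$ is closed iff $\mathcal K=\mathcal K(E_{\mathcal K})$. By Lemma~\ref{models}, $E=E_{\mathcal K(E)}$ for finitary $E$. This gives the dual isomorphism.

If $S\notin\mathcal K(E)$, the claim provides a rule $\chi(S,M)\in E$, and this rule fails in $\prod S$. So $E$ is axiomatized by its characteristic rules, and finitely many suffice by Theorem~\ref{basis}. Finally, the matrices $M(n,1)$ define pairwise distinct logics.
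\end{proof}

\begin{corollary}\label{conp}
Every consistent finitary extension of $\Gd$ has a finite Hilbert calculus, and its set of finite rules is coNP-complete. Inclusion between extensions presented by finite sets of finite rules is decidable.
\end{corollary}
\begin{proof}
For $\Gd$ itself, take as axioms $\top$ and $\Delta\alpha$ for each of the finitely many axioms $\alpha$ of $\Gs$, together with the rules
$$\Delta p,\Delta(p\to q)\vdash\Delta q;\quad\Delta p\vdash\Delta\Delta p;\quad p,\Delta(p\to q)\vdash q;\quad p,q\vdash p\wedge q.$$
They are sound. The first two rules yield $\Delta\varphi$ for each theorem $\varphi$ of $\Gs$, by induction on its proof. The last two then yield every finite rule $\Gamma\vdash\varphi$ such that $\bigwedge\Gamma\to\varphi$ is a theorem. Now add the rules given by Theorem~\ref{lattice}.

A $k$-generated chain has at most $2k+2$ elements. By Lemma~\ref{models}, a finite rule in $k$ variables lies outside $E$ iff it fails in a model $\prod S$ of $E$ whose factors have at most $2k+2$ elements. This can be checked effectively from a finite basis of $E$, so inclusion is decidable.

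Such an $S$ has $O(k^2)$ members. For fixed $E$, guess $S$ and an evaluation in each factor. The criterion for products lets us check the basis of $E$ in polynomial time. This proves membership in coNP. For hardness, $\varphi(p_1,\dots,p_k)$ is a classical tautology iff $\vdash_E\varphi(\Delta p_1,\dots,\Delta p_k)$.
\end{proof}

\section{Infinitary extensions of G\"odel and Nilpotent Minimum logics}\label{s-inf}

We now construct $\cont$ independent rules. Countable linear orders are wqo under embeddability \cite{Laver}, so there is no infinite antichain of single orders to start from. We use instead compact families of linear orders, and show that there are no embeddings between them that vary continuously.

\subsection{Compact families of linear orders}

For $k\geq3$, let $Z_k$ be the cycle on $\{1,\dots,k\}$ with edges $\{i,i+1\}$ for $1\leq i<k$, and $\{1,k\}$. Fix an infinite set $I=\{k_0<k_1<\cdots\}$ of integers with $k_0\geq3$.

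An \emph{$I$-play} is an infinite sequence of moves. Each move adds points to a finite linear order, which is initially empty. The points are named $0,1,2,\dots$ as they are created, from left to right within a move. The moves are grouped into \emph{rounds}. Round $r$, with $k=k_r$, runs as follows.
\begin{enumerate}
\item The \emph{opening move} adds points $f_0<\dots<f_k$, the \emph{posts}, above all earlier points. For $1\leq i\leq k$, \emph{gap $i$} is the open interval between $f_{i-1}$ and $f_i$.
\item There follow zero or more, possibly infinitely many, \emph{ascending moves}. Each adds a new greatest point.
\item If there were finitely many ascending moves, an edge $\{i,j\}$ of $Z_k$ is chosen. There follow one or more, possibly infinitely many, \emph{descending moves}. Each adds one point immediately above $f_{i-1}$ and one immediately above $f_{j-1}$.
\end{enumerate}
If round $r$ is finite, it is followed by round $r+1$.

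A play $x$ produces a strict linear order $<_x$ on $\omega$. If $x$ has infinitely many rounds, or ends with ascending moves, this order has type $\omega$. If $x$ ends with descending moves, two gaps of its last round are filled by infinite descending sequences, and only finitely many points lie outside these gaps.

At each stage finitely many moves are available, so the space $X_I$ of $I$-plays is compact in the topology of initial segments. Distinct available moves are distinguished by the positions of the next two points. Hence $x\mapsto{<_x}$ is a continuous injection, and we identify $X_I$ with its image, a closed subset of $2^{\omega\times\omega}$.

\begin{lemma}\label{rigid}
Let $I,J\subseteq\{3,4,\dots\}$ be infinite with $I\cap J$ finite, and let $U\subseteq X_J$ be nonempty and open. There do not exist a continuous map $g:U\to X_I$ and locally constant maps $u_n:U\to\omega$ such that, for every $y\in U$, the map $n\mapsto u_n(y)$ embeds $(\omega,<_{g(y)})$ into $(\omega,<_y)$.
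\end{lemma}
\begin{proof}
Suppose they exist. Any initial segment of a play can be continued to an arbitrarily late round. So we can choose $y\in U$ that ends with ascending moves, in a round with posts $f'_0,\dots,f'_l$, where $l\notin I$. Put $x=g(y)$. The order $<_x$ embeds into an order of type $\omega$, so $x$ does not end with descending moves.

For an edge $\varepsilon$ of $Z_l$ and large $t$, let $y_{\varepsilon,t}$ be the play that follows $y$ for $t$ moves, then chooses $\varepsilon$ and descends forever. As $t\to\infty$, these plays converge to $y$. Thus they eventually lie in $U$, and $x_{\varepsilon,t}=g(y_{\varepsilon,t})$ converges to $x$.

Choose $n$ with $u_n(y)>_yf'_l$. For large $t$ we have $u_n(y_{\varepsilon,t})=u_n(y)$, and only finitely many points lie above this point in $y_{\varepsilon,t}$. So only finitely many points lie above $n$ in $x_{\varepsilon,t}$. Therefore $x_{\varepsilon,t}$ ends with descending moves, and it opens no round after the move that creates $n$. By convergence, $x$ opens no round after that move either. Hence $x$ ends with ascending moves, in a round with posts $f_0,\dots,f_k$, where $k\in I$. For large $t$ this is also the last round of $x_{\varepsilon,t}$.

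Put $v_m=u_{f_m}(y)$ for $0\leq m\leq k$, and define
$$\phi(i)=|\{m:v_m\leq_yf'_{i-1}\}|\qquad(1\leq i\leq l).$$
The map $\phi$ is non-decreasing and does not depend on $\varepsilon$ or $t$.

Fix an edge $\varepsilon=\{i,j\}$ with $i<j$. Take $t$ so large that the statements above hold, that $u_{f_m}(y_{\varepsilon,t})=v_m$ for all $m$, and that all the $v_m$ are created in the first $t$ moves of $y$. Then no $v_m$ lies in a gap of the last round of $y_{\varepsilon,t}$. Let $\{i^*,j^*\}$, with $i^*<j^*$, be the edge of $Z_k$ chosen in the last round of $x_{\varepsilon,t}$.

The infinitely many points of gap $i^*$ are mapped between $v_{i^*-1}$ and $v_{i^*}$. One of their images must lie in gap $i$ or gap $j$ of $y_{\varepsilon,t}$. Hence $i^*\in\{\phi(i),\phi(j)\}$, and likewise $j^*\in\{\phi(i),\phi(j)\}$. It follows that $\phi(i)=i^*<j^*=\phi(j)$.

Thus $\phi$ sends every edge of $Z_l$ to an edge of $Z_k$. The edges $\{i,i+1\}$ show that it is strictly increasing. So $Z_k$ contains a cycle of length $l$, and $l=k\in I$, a contradiction.
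\end{proof}

\subsection{Independent rules}

For a linear order $P$ with reverse $P^*$, let $\mathbf K(P)$ denote one of the following:
\begin{enumerate}
\item[(a)] the G\"odel chain on $\{0\}+P+\{1\}$, possibly expanded with $\Delta$;
\item[(b)] the $\Gs$-chain on $\{0\}+P^*+P+\{1\}$ with the mirror involution;
\item[(c)] the NM-chain on the latter order with the mirror negation, possibly expanded with $\Delta$, or with $\Delta$ and $\ninv=\neg$.
\end{enumerate}

\begin{theorem}\label{many}
Let $L$ be a fuzzy logic. Suppose that, for one fixed choice above, $\mathbf K(P)$ is an $L$-chain for every countable $P$. Then $L$ and $L^{\leq}$ have exactly $2^{\cont}$ extensions. In particular this holds for $\mathrm G$, $\Gs$ and $\mathrm{NM}$.
\end{theorem}
\begin{proof}
For $y\in X_I$, put $\mathbf K_y=\mathbf K((\omega,<_y)+\{\infty\})$. All these chains have the same underlying set $K$. The result of an operation on given elements of $K$ depends only on finitely many comparisons in $<_y$, so it is locally constant in $y$. Hence the locally constant functions $X_I\to K$ form a subalgebra $\A_I$ of $\prod_y\mathbf K_y$. Let $M_I=\langle\A_I,\{1\}\rangle$, a model of $L$.

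Write $p\prec q$ for $(q\to p)\to q$. In any chain, if $q<1$ and $p\prec q$ has value $1$, then $p<q$. Conversely, $p\prec q$ has value $1$ in $\mathbf K(P)$ whenever $p<q$ lie in $P$. Let $-$ stand for $\ninv$ in case (b), and for $\neg$ otherwise. Let $R_m$ be the finite set of restrictions to $\{0,\dots,m\}$ of the orders in $X_I$. The rule $\rho_I$ has conclusion $q$ and premises
$$-p_n\to p_n,\qquad p_n\prec q,\qquad\bigvee_{R\in R_m}\ \bigwedge_{(i,j)\in R}p_i\prec p_j\qquad(n\geq0,\ m\geq1).$$
It fails in $M_I$: assign to $p_n$ the constant function $n$, and to $q$ the constant function $\infty$.

Suppose that $I\cap J$ is finite and that an evaluation $e$ refutes $\rho_I$ in $M_J$. The set $U=\{y\in X_J:e(q)(y)\neq1\}$ is nonempty and open. For $y\in U$ put $u_n(y)=e(p_n)(y)$. The first two kinds of premises force $u_n(y)\in\omega$. By the third kind, the relation
$$g(y)=\{(i,j):u_i(y)<_yu_j(y)\}$$
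restricts to a member of $R_m$ for each $m$. Since $X_I$ is closed, $g(y)\in X_I$. The maps $u_n$ are locally constant, and so is the truth value of $u_i(y)<_yu_j(y)$. Thus $g$ is continuous, contrary to Lemma~\ref{rigid}.

There is a family of $\cont$ infinite subsets of $\{3,4,\dots\}$ with pairwise finite intersections. The corresponding rules are independent over $L$, and hence over $L^{\leq}$.
\end{proof}

\begin{corollary}
There are $2^{\cont}$ extensions of $\Gd$ with exactly the same finite rules as $\Gd$. All of them are paraconsistent with respect to $\ninv$.
\end{corollary}
\begin{proof}
Prefix every premise of $\rho_I$ with $\Delta$. This does not affect its validity in the matrices $M_J$. A refutation in a member of $\mathcal C$ would give the $p_n$ infinitely many distinct values. So the new rules hold in all finite $\Gs$-matrices, and by Lemma~\ref{models} they yield no new finite rule. In particular they do not yield $p,\ninv p\vdash\bot$.
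\end{proof}

\section{The classification for extensions of BL}\label{s-class}

For a subgroup $H$ of $\mathbb R$, let $\Pi(H)$ be the associated product chain and $\Ch(H)$ the associated perfect MV-chain. In both, the elements with nonzero square form an up-set $\{[a]:0\leq a\in H\}$, where $[a]*[b]=[a+b]$, and $[a]\leq[b]$ iff $a\geq b$. The remaining elements are $0$ in $\Pi(H)$, and the negations $\neg[a]$ in $\Ch(H)$. These chains belong to the varieties generated by $\Pi(\mathbb Z)$ and by Chang's algebra $\Ch(\mathbb Z)$, respectively \cite{CT,DL}.

\begin{lemma}\label{cases}
Let $L$ be an axiomatic extension of BL. If $L$ is not $n$-contractive for any $n$, then all the $\Pi(H)$ or all the $\Ch(H)$ are $L$-chains. If $L$ is $n$-contractive but not finite-valued, then all G\"odel chains are $L$-chains.
\end{lemma}
\begin{proof}
In the first case, compactness gives an $L$-chain with an element whose powers strictly decrease. This element generates $\Ch(\mathbb Z)$ if it lies in the first component, and $\Pi(\mathbb Z)$ otherwise. In the second case, the number of components of $L$-chains is unbounded. Their least elements, together with $1$, form G\"odel subalgebras of unbounded size, and these generate all G\"odel algebras.
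\end{proof}

\begin{theorem}\label{gap}
Let $L$ be a consistent axiomatic extension of BL or of NM, and let $L'$ be $L$, $L_\Delta$ or $L_\sim$. If $L$ is finite-valued, then $L'$ and $L'^{\leq}$ have finitely many extensions. Otherwise each has exactly $2^{\cont}$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{finite}. Assume that $L$ is not finite-valued. If $L$ extends NM, removing fixpoints gives arbitrarily large finite $L$-chains without a fixpoint. By local finiteness all NM-chains without a fixpoint are $L$-chains, and Theorem~\ref{many} applies to $L'$. By Lemma~\ref{cases}, it also applies when $L$ is an $n$-contractive extension of BL.

In the remaining case, take $\cont$ algebraically independent positive reals. For each of them, $\alpha$, let $\C_\alpha$ be $\Pi(\mathbb Z+\mathbb Z\alpha)$ or $\Ch(\mathbb Z+\mathbb Z\alpha)$, as provided by Lemma~\ref{cases}. It expands to an $L'$-chain: the former is a countable dense order with endpoints, and the latter has the involution $\neg$. Consider the rule with conclusion $p\vee\neg(p^2)$ and premises
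$$p^m\to q^n\quad(m/n>\alpha),\qquad q^n\to p^m\quad(m/n<\alpha),$$
where $m,n\geq1$. An evaluation in $\langle\C_\beta,\{1\}\rangle$ refutes it iff $p$ and $q$ take values $[a]$ and $[\alpha a]$ with $a>0$. This is possible if $\alpha=\beta$. It is impossible otherwise, since it implies $\alpha\in\mathbb Q(\beta)$. So these $\cont$ rules are independent over $L'$.
\end{proof}

\begin{theorem}\label{tri}
For a consistent axiomatic extension $L$ of BL, the following are equivalent:
\begin{enumerate}
\item $L$ is almost idempotent;
\item every finitary extension of $L^{\leq}_\sim$ is obtained by adding finitely many finite rules;
\item $L^{\leq}_\sim$ has fewer than $\cont$ finitary extensions.
\end{enumerate}
Under these conditions the number of finitary extensions is finite if $L$ is finite-valued, and $\aleph_0$ otherwise.
\end{theorem}
\begin{proof}
Theorem~\ref{basis} gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. The last sentence follows from Theorem~\ref{finite}, Lemma~\ref{cases} and Theorem~\ref{lattice}. Assume now that $L$ is not almost idempotent. We construct $\cont$ finitary extensions.

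\emph{Case 1: $L$ is not $n$-contractive for any $n$.} Let $0<\alpha<1$. If $\Ch(\mathbb R)$ is an $L$-chain, give it the involution that exchanges $[a]$ and $\neg[\alpha a]$. Then
$$\neg(p^2)\vee\bigl((\neg\ninv p)^n\to p^m\bigr)$$
is a tautology iff $\alpha\geq m/n$. Otherwise $\Pi(\mathbb R)$ is an $L$-chain. Choose a decreasing involution $\nu$ of $(0,\infty)$ with $\nu(1)=1$ and $\nu(2)=\alpha$, and put $\ninv[a]=[\nu(a)]$ for $a>0$. Then
$$\neg\Delta(p\leftrightarrow\ninv p)\vee\bigl((\ninv(p^2))^n\to p^m\bigr)$$
is a tautology iff $\alpha\geq m/n$. Either way we obtain $\cont$ axiomatic extensions of $L_\sim$. (For product chains, varying the involution in order to separate logics is an idea found in \cite{CKMN}.)

\emph{Case 2: $L$ is $n$-contractive.} For some $b\geq2$, there are $L$-chains with arbitrarily many components of size $b+1$. Passing to subalgebras, for each $m\geq1$ we obtain an $L$-chain $\C_m$ whose components are, in order, $b+1$ of size two, $m+1$ of size $b+1$, and one of size two. Number its elements $0,\dots,N$, where $N=(m+2)b+2$, and put $\ninv x=N-x$. The least elements of the large components are $u_j=jb+1$, for $1\leq j\leq m+1$.

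The non-idempotent $x$ with $\ninv x$ idempotent are exactly the non-idempotents of the last large component, and they satisfy $x^b=u_{m+1}$. So an embedding $\C_m\to\C_{m'}$ sends $u_{m+1}$ to $u_{m'+1}$. Hence it sends $u_1=\ninv u_{m+1}$ to $u_1$.

Next consider the pairs $\bigl(x^b,\ninv((\ninv x)^b)\bigr)$ with both $x$ and $\ninv x$ non-idempotent. They are exactly the pairs $(u_j,u_{j+1})$ for $1\leq j\leq m$. An embedding preserves such pairs, so by induction it sends $u_j$ to $u_j$ for all $j\leq m+1$. Therefore $m=m'$.

The $L_\sim$-chains $\C_m$ are simple. Thus the matrices $\langle\C_m,\{1\}\rangle$ show that the finite rules $\delta_{\C_m}\vdash\bot$ are independent.
\end{proof}

\section{A final remark: logics defined by chains}

The matrices $M_I$ of Section~\ref{s-inf} are far from being linearly ordered. Chains alone give a smaller number of logics.

\begin{theorem}\label{aleph}
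Exactly $\aleph_1$ logics are defined by classes of linearly ordered $\Gs$-matrices.
\end{theorem}
\begin{proof}
We may discard the matrices in which everything is designated. The logic of a class is determined by the countable submatrices of its members, which form a down-set under embeddability.

In a countable linearly ordered matrix, the set $\{x:\ninv x<x<1\}$ splits into two intervals, possibly empty. In the lower one, $x$ and $\ninv x$ are both designated throughout, or both undesignated throughout. In the upper one, only $x$ is designated. The matrix is determined by these two linear orders and finitely many further data: the kind of the lower interval, and the presence and status of a fixpoint. When these data agree, embeddings of the two orders give an embedding of matrices.

By Laver's results \cite{Laver}, the countable linear orders are wqo under embeddability and have $\aleph_1$ classes under mutual embeddability. So our matrices form a wqo with at most $\aleph_1$ classes. A down-set is determined by the finitely many minimal classes of its complement, which gives the upper bound.

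For a countable ordinal $\alpha$, let $\mathbf K(\alpha)$ be the $\Gs$-chain of Section~\ref{s-inf}. The rule deriving $\bot$ from its diagram holds in $\langle\mathbf K(\beta),\{1\}\rangle$ iff $\beta<\alpha$. This gives the lower bound.
\end{proof}

\begin{remark}
For $a\in(0,1)\setminus\{1/2\}$, it was asked in \cite{CEGG} whether the filters $[a,1]$ and $(a,1]$ of the standard $\Gs$-algebra define finitary logics, and whether these logics differ. By the description in the last proof, every countable submatrix of an ultrapower of either matrix embeds into both, since every countable linear order embeds into any nonempty open real interval. Hence the two logics are equal and finitary. The corresponding equality for entailment defined through infima of premises appears in \cite{FK}.
\end{remark}

\section{Conclusions}

The finitary logics between $\Gd$ and CPL have a numerical description, finite calculi and the complexity of classical logic. Among the expansions of axiomatic extensions of BL by an involution, the finite basis property characterizes the almost idempotent ones. With infinitary rules, every axiomatic extension of BL or NM that is not finite-valued has the largest possible number of extensions.

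Two questions are not settled here. Theorem~\ref{finite} holds for all finite-valued fuzzy logics, but we do not know whether the other half of the gap theorem holds for every axiomatic extension of MTL. Also, in the absence of an involution, we have not classified by their number of finitary extensions the logics $L^{\leq}$ for those extensions $L$ of BL that are not $n$-contractive for any $n$.

\end{document}
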